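# MULTI-LEVEL CLUSTERING OF UNOBSERVED REGRESSION COEFFICIENTS UNDER GAUSSIAN DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multi-level supervised heterogeneity analysis is motivated by hierarchical clustering of subject-specific regression coefficients. These coefficients are not observed, and each subject supplies only one response. We show that, at any fixed relative accuracy, clustering their distribution reduces in polynomial time to clustering observed points. The model is linear without an intercept, with Gaussian errors and centered Gaussian covariates whose covariance is known and well conditioned. The coefficients and error variances are independent of the covariates and have an arbitrary bounded distribution. No true groups are assumed. We construct a finite proxy population that reproduces the risks of all multi-level models with at most $K$ subgroups and $s$ out of $p$ variables, up to a factor $1\pm\varepsilon$ and a small additive term. For fixed $\varepsilon$, the sample size is $s^2\log p$ times a polynomial in $K$ and the inverse additive tolerance. The degree is of order $\varepsilon^{-2}$, which in general cannot be improved for constructing proxies. We also compute one hierarchy, nested in both samples and effects, that is within a constant factor and the additive term of optimal at every such level.

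*Key words and phrases:* Hierarchical clustering, Nested effects, Random coefficient regression, Supervised heterogeneity analysis.

## 1. Introduction

In supervised heterogeneity analysis, subjects are grouped according to their regression models. Finite mixtures (Khalili and Chen, 2007) and penalized fusion (Ma and Huang, 2017) seek one true grouping. Multi-level analyses (Ren et al., 2022; Wang, Zhang and Ma, 2025) describe the same population at several resolutions, with fewer groups and variables at the coarser ones.

Wang, Zhang and Ma (2025) motivate their analysis with a thought experiment. If the coefficient vector $\beta_i$ of each subject were available, one could cluster these vectors hierarchically and choose any resolution, and no number of groups would need to be the true one. Since the $\beta_i$ are not available, they fit penalized mixtures. Their theory treats the finest mixture as true and establishes the existence of a consistent local maximizer. They leave open the nesting of samples and effects together.

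In this study, we ask whether the thought experiment itself can be carried out. Every subject may have a different coefficient vector, and we see one noisy linear measurement of it. The goal is to cluster the distribution of these vectors nearly as well as if it were known.

Two lines of research are relevant. The first estimates the whole coefficient distribution nonparametrically (Beran and Hall, 1992; Holzmann and Meister, 2020; Lim, Ye and Han, 2025). In the worst case, this requires a sample size exponential in the dimension (see Section 3). The second designs algorithms for finite mixtures of regressions (Chen, Li and Song, 2020; Diakonikolas and Kane, 2020, 2025). The strongest result known to us is that of Cao, Qi and Wang (2026). For standard Gaussian covariates and a common error variance, they learn the law of the observations in time polynomial in the dimension and the number of components. Without noise, and given a lower bound on the weights, they also recover the slopes exactly.

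The present analysis differs from the second line in three ways. First, the population may be continuous, with subject-specific error variances. The cost depends on the number of groups requested, and not on the number present. Second, the guarantee concerns clustering of the latent coefficients, at any noise level and without separation. Third, the sample size is logarithmic in the number of variables when the fitted models are sparse, even if the true coefficients are dense. We do not estimate the law of the observations in total variation, so the two kinds of results are complementary in that respect.

Under the Gaussian and boundedness conditions of Section 2, we construct a finite *proxy population* on which clustering can be conducted in place of the unobserved one. For fixed relative accuracy and a well-conditioned design, the construction takes polynomial time. We also prove a matching lower bound on the order of its exponent, and derive a hierarchy nested in both samples and effects. To our knowledge, no such reduction was available for an arbitrary coefficient distribution. The contribution is theoretical, as the constants are too large for practical use.

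## 2. Model

### 2.1 Data and Model Settings

We observe $n$ independent copies of $(y,x)$, where
$$y=x^\top\beta+\sigma e .$$
The *type* $\omega=(\beta,\sigma)\in\mathbb R^p\times[0,\infty)$ is drawn anew for each subject from an unknown distribution $G$. With $\|v\|_\Sigma^2=v^\top\Sigma v$, define
$$Q(\omega,b)=\|\beta-b\|_\Sigma^2+\sigma^2,\qquad D(\omega,b)=Q(\omega,b)^{1/2}.$$
For a finite set $B$, let $Q(\omega,B)$ and $D(\omega,B)$ be the minima over $b\in B$. We assume the following.

**Condition 1.** The variables $\omega$, $x$ and $e$ are independent, with $x\sim N(0,\Sigma)$ and $e\sim N(0,1)$.

**Condition 2.** The matrix $\Sigma$ is known, and $\kappa^{-1}I\preceq\Sigma\preceq I$.

**Condition 3.** For a known $R$, we have $Q(\omega,0)\le R^2$ almost surely.

Thus $Q(\omega,b)$ is the mean squared prediction error of the coefficient vector $b$ for a subject of type $\omega$. Let $\mathcal B_s$ be the set of vectors with at most $s$ nonzero entries. The letter $C$ denotes absolute constants that may vary between occurrences.

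### 2.2 Multi-level Analysis via a Proxy Population

A single-level model is a finite set $B$ of coefficient vectors. Its risk is
$$\mathcal R(G,B)=\mathbb E\,Q(\omega,B),$$
which is the $k$-means criterion for the unobserved $\beta$, plus $\mathbb E\sigma^2$.

A multi-level model has $K$ subgroups, and gives subgroup $k$ a vector $b_{hk}\in\mathcal B_s$ at each level $h$. Merging subgroups into groups means requiring some of these vectors to be equal. Nesting the effects means requiring nested supports. An *assignment* is a possibly randomized rule $a(\omega)\in\{1,\dots,K\}$. The risk at level $h$ is
$$\mathcal R_h(G,a)=\mathbb E\,Q(\omega,b_{h,a(\omega)}).$$

**Definition.** A distribution $\widehat G$ of types is an $(\varepsilon,\eta,\rho,s)$-*proxy* for $G$ if there is one coupling of $\omega\sim G$ and $\widehat\omega\sim\widehat G$ such that, for every $b\in\mathcal B_s$,
$$\Pr\big\{|Q(\widehat\omega,b)-Q(\omega,b)|>\varepsilon Q(\omega,b)+\rho^2\big\}\le\eta. \tag{2.1}$$

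**Rationale.** Each subject is paired with a synthetic one for which any given model predicts about equally well. Their coefficient vectors need not be close, because unresolved variation in $\beta$ can be absorbed into $\widehat\sigma$. This makes estimation feasible in high dimensions. The notion is related to coresets for observed data (Feldman, Schmidt and Sohler, 2020), where Sohler and Woodruff (2018) similarly store a residual norm in an extra coordinate.

## 3. Statistical Properties

Operations are counted in exact real arithmetic. Elementary functions and normal draws have unit cost, and symmetric eigendecompositions have polynomial cost.

**Theorem 1.** *Suppose that Conditions 1–3 hold. Let $0<\eta\le\varepsilon\le1/2$, $0<\rho\le R$, $1\le s\le p$, and*
$$\Lambda=\{\eta^{-1}\log(4R/\rho)\}^{C/\varepsilon^2}.$$
*If $n\ge\Lambda\kappa^4s^2\log(2p)$, then the output $\widehat G$ of Algorithm 1 satisfies:*

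1. *(Size and computation): It has at most $\Lambda$ atoms, all with $Q(\widehat\omega,0)\le3R^2$, and is computed in at most $(\Lambda\kappa p)^C$ operations.*
2. *(Accuracy): With probability at least $1-\eta$, it is an $(\varepsilon,\eta,\rho,s)$-proxy for $G$.*

**Theorem 2.** *Suppose that $\widehat G$ is a proxy as in Theorem 1, and put $\Delta=\rho^2+14K\eta R^2$. The following hold simultaneously for all models whose coefficient vectors lie in $\{b\in\mathcal B_s:\|b\|_\Sigma\le2R\}$.*

1. *(One level): If $|B|\le K$, then $|\mathcal R(\widehat G,B)-\mathcal R(G,B)|\le\varepsilon\mathcal R(G,B)+\Delta$.*
2. *(All levels): Consider a multi-level model with $K$ subgroups. For every assignment $a$ for $G$ there is an assignment $\widehat a$ for $\widehat G$, and for every $\widehat a$ there is an $a$, with the same subgroup proportions and*
$$|\mathcal R_h(\widehat G,\widehat a)-\mathcal R_h(G,a)|\le\varepsilon\mathcal R_h(G,a)+\Delta\quad\text{for all }h.$$

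**Remarks:** The norm restriction loses nothing. Shrinking a longer vector to norm $2R$ preserves its support and lowers its loss under both distributions. For $0<\upsilon\le1$, the choices $\eta=\min\{\varepsilon,\upsilon/(28K)\}$ and $\rho^2=\upsilon R^2/2$ give $\Delta\le\upsilon R^2$ with
$$n=\{K/(\varepsilon\upsilon)\}^{C/\varepsilon^2}\kappa^4s^2\log(2p).$$
A clustering method with approximation ratio $\gamma$ on observed weighted points can then be applied to $\widehat G$. Its ratio on $G$ is at most $\gamma(1+\varepsilon)/(1-\varepsilon)$, up to an additive $2(\gamma+1)\Delta$. In part 2, the transferred assignment may depend on $G$. In part 1 and Section 5, it is an explicit nearest-center rule.

The exponent in Theorem 1 has the right order, even with unlimited computation.

**Theorem 3.** *Let $\Sigma=I$, $R=2$, $0<\eta\le\varepsilon\le10^{-3}$ and $\rho^2\le\varepsilon$. Suppose that $p\ge s\ge d:=\lfloor\varepsilon^{-2}\log(1/\eta)/11000\rfloor$. If an estimator returns an $(\varepsilon,\eta,\rho,s)$-proxy with probability at least $2/3$ for every $G$ satisfying Condition 3, then*
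$$n\ge2^{d/2}/3\ge\eta^{-1/(C\varepsilon^2)}.$$

All proofs are in the Supplementary Materials below. For $R=2$ and $\rho^2=\varepsilon$, Theorem 1 has $\Lambda\le\eta^{-C/\varepsilon^2}$, so the exponents agree up to a constant factor.

With $d=p$, the construction behind Theorem 3 gives two distributions at Wasserstein distance at least $1/8$ that require $2^{p/2}/3$ observations to distinguish. Theorem 2 therefore cannot be obtained by first estimating $G$ in that distance. The factor $s^2$ is consistent with evidence of a computational barrier for two-component mixtures (Brennan and Bresler, 2020; Arpino and Venkataramanan, 2023), although we prove no lower bound in $s$.

## 4. Computation

In this section and Sections S1–S3, we replace $x$ by $\Sigma^{-1/2}x$ and each coefficient vector $b$ by $\Sigma^{1/2}b$. Then $x$ is standard normal and $Q(\omega,b)=|\beta-b|^2+\sigma^2$, where $|\cdot|$ is the Euclidean or Frobenius norm. Vectors using only the variables in $J$ form the space $V_J=\operatorname{span}\{\phi_j:j\in J\}$, where $\phi_j$ is the $j$th column of $\Sigma^{1/2}$.

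Set $r_l=2^{1-l}R$ and $L=\lceil\log_2(2R/\rho)\rceil$, so that $r_L\le\rho$. Given a list $\mathcal C$ of centers, Algorithm 2 constructs a distribution that represents a subject accurately relative to its distance from $\mathcal C$. Algorithm 1 uses this to improve the list.

> **Algorithm 1** Coarse-to-fine Algorithm
>
> **Initialize:** $\mathcal C=\{0\}$, $\varepsilon_1=\varepsilon/500$, $\eta_1=\eta/\{500(L+1)\}$.
>
> **for** $l=1,\dots,L$ **do**
> - Obtain $\widehat G$ from Algorithm 2 with input $(\mathcal C,\varepsilon_1,\eta_1)$.
> - Call the coefficient vector $v$ of an atom *dense* if $\widehat G\{|\widehat\beta-v|\le4r_l\}\ge\eta/8$.
> - Add to $\mathcal C$ a maximal set of dense vectors with pairwise distances above $8r_l$.
>
> **end for**
>
> Run Algorithm 2 once more with input $(\mathcal C,\varepsilon_1,\eta_1)$. Move all atoms with $Q(\widehat\omega,0)>3R^2$ to $(0,0)$, and **return** the result.

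Algorithm 2 simulates a hypothetical experiment. At each scale, the experiment reveals a noisy copy of $\beta$, selects the nearest center, and measures the loss at that center through a binomial count. It stops at the last scale at which the count is large. The synthetic subject is essentially the posterior mean given the results. We cannot run this experiment on any subject, but we can estimate the law of its results.

For input $(\mathcal C,\varepsilon,\eta)$, set
$$\tau=\frac1{\lceil135/\varepsilon\rceil},\qquad \lambda=\Big\lceil C\log\frac{(L+1)|\mathcal C|}{\eta}\Big\rceil,\qquad t=\frac{32\lambda}{\tau^2},\qquad N=8t .$$
Let $z_l(\omega,c)=\exp\{-Q(\omega,c)/r_l^2\}$ for $l\le L$, and let $z_{L+1}\equiv0$. Write $\operatorname{bin}(k,z)=\binom Nkz^k(1-z)^{N-k}$.

A *cell* is a tuple $\alpha=(l,c,c',k)$ with $0\le l\le L$, $c,c'\in\mathcal C$ and $N/2\le k\le N$. Denote the set of cells by $\mathcal A$. Within a cell, write $r=r_l$, $u=(\beta-c)/r$, and
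$$w(\omega)=\operatorname{bin}\{k,z_l(\omega,c)\}\Big[1-\sum_{k'\ge N/2}\operatorname{bin}\{k',z_{l+1}(\omega,c')\}\Big]. \tag{4.1}$$
Expanding in powers of $z_l,z_{l+1}$ and completing squares gives
$$w(\omega)=\sum_jW_j\exp\{-A_jQ(\omega,c+r\mu_j)/r^2\}, \tag{4.2}$$
with at most $(N+1)^2$ terms and known $W_j,A_j,\mu_j$. For a real polynomial $f$, define
$$\mathcal E(f)=\operatorname{Re}\sum_jW_j\exp\Big\{\mathrm i\sqrt{2A_j}\,\frac{y-x^\top(c+r\mu_j)}r\Big\}\,f\Big(\mu_j+\frac{x+\mathrm ix'}{\mathrm i\sqrt{2A_j}}\Big), \tag{4.3}$$
where $x'$ is an auxiliary standard normal vector. Lemma S1 shows that $\mathcal E(f)$ is unbiased for $\int f(u)w\,dG$. Every estimate below uses (4.3) on a fresh batch of observations. Pairings of complex vectors are bilinear, and $J(\mathcal C)$ is the set of variables used by members of $\mathcal C$.

> **Algorithm 2** Proxy Relative to a List
>
> **for** each cell $\alpha=(l,c,c',k)$ **do**
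>
> 1. *Screening.* Put $\delta=e^{-N}/\kappa$ and $J=J(\mathcal C)$. With $P$ the orthogonal projection onto $V_J$, estimate $\int\langle u-Pu,\phi_j\rangle^2w\,dG$ to within $\delta/s$ for all $j\le p$. If the $s$ largest estimates sum to more than $2\delta$, add their indices to $J$ and repeat. Denote the final space by $V$, and put $\bar u=Pu$.
>
> 2. *Compression.* Put $\delta_0=e^{-20N}$, $f_0=1$ and $U_0=1$. For $j=1,\dots,4N$, put $\tilde f_j=f_{j-1}\otimes\bar u$ and estimate $M_j=\int\tilde f_j\tilde f_j^\top w\,dG$ to within $\delta_0$. Let the rows of $P_j$ be the orthonormal eigenvectors of the estimate with eigenvalues above $2\delta_0$. Put $f_j=P_j\tilde f_j$ and $U_j=(U_{j-1}\otimes I)P_j^\top$. For $0\le j\le4N$, estimate $\int f_jw\,dG$ to within $\delta_0$ by $\widehat v_j$, and define $\widehat T_j=U_j\widehat v_j$.
>
> 3. *Smoothing.* With brackets denoting contraction in the first $j$ indices, put
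> $$\widehat F(\zeta)=\sum_{j<4N}\frac{t^{j/2}}{j!}\big(\widehat T_j[\zeta^{\otimes j}],\ \widehat T_{j+1}[\zeta^{\otimes j}]\big).$$
> Let $(\widehat q(g),\widehat\psi(g))$ be the real part of the average of $\widehat F(g+\mathrm ig'')$ over $16^N$ standard normal draws $g''\in V$.
>
> 4. *Atoms.* Draw $M=\lceil e^N\rceil$ independent pairs $\xi=(g,g')$ of independent standard normal vectors in $V$. Keep a pair if the points of $\mathcal C$ nearest to $c+r(g+\sqrt3g')/\sqrt t$ and to $c+rg/\sqrt t$ are $c$ and $c'$, respectively. Put $d_k=\log(N/k)+3\tau$. Let $\widehat u$ be the projection of $\widehat\psi(g)/\widehat q(g)$ onto the centered ball of radius $\sqrt{d_k}$, or zero if $\widehat q(g)\le0$. For each kept pair, create the atom
> $$\widehat\omega=\big(c+r\widehat u,\ r(d_k-|\widehat u|^2)^{1/2}\big)\quad\text{with weight }\max\{\widehat q(g),0\}/M.$$
>
> **end for**
>
> **return** all atoms, with their weights normalized.

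Ties are broken by a fixed order. The algorithm returns the point mass at $(0,0)$ if screening makes more than $2/\delta$ additions, if some $P_j$ has more than $e^{26N}$ rows, or if all weights vanish. Neither $U_j$ nor $\widehat T_j$ is stored. Contractions are evaluated by applying $P_1,\dots,P_j$ successively.

Several ingredients have precedents. Fourier transforms of residuals were used by Chen, Li and Song (2020). Step 2 follows the recursion of Liu and Li (2022) and Diakonikolas and Kane (2025), also used by Cao, Qi and Wang (2026). Those analyses rely on moment matrices of bounded rank. Here the rank is unrestricted, and Step 2 may discard most of the trace. Shrinking lists appear in Diakonikolas and Kane (2020) and Diakonikolas et al. (2026), and the latter also use complex Gaussian contractions. Tuan and Hiep (2026) use local Hermite expansions for Gaussian mixtures. The main additions here are the binomial weights (4.1) and the coupling that they provide across all scales.

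## 5. Extension: Nesting in Both Samples and Effects

Let $\mathcal R^*(k,m)$ be the infimum of $\mathcal R(G,B)$ over sets of at most $k$ vectors supported on a common set of at most $m$ variables. This benchmark knows $G$ and is optimized separately for each $(k,m)$, with no nesting constraint.

**Theorem 4.** *Let $\widehat G$ and $\Delta$ be as in Theorem 2, where $\varepsilon=1/2$ suffices. Suppose that a $\gamma$-approximation routine for weighted $k$-means on observed points is available. With $K$ calls to it and polynomially many further operations, one obtains from $\widehat G$:*

1. *(Nested samples): successively finer partitions $\mathcal P_1,\dots,\mathcal P_K$ of the coefficient space, where $\mathcal P_k$ has at most $k$ parts;*
2. *(Nested effects): variable sets $S_1\subset\dots\subset S_s$ with $|S_m|=m$;*
3. *(Simultaneous accuracy): maps $b_{km}$, constant on the parts of $\mathcal P_k$ and with values supported on $S_m$, such that for all $k\le K$ and $m\le s$,*
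$$\mathbb E\,Q\{\omega,b_{km}(\beta)\}\le195(\gamma+\kappa)\{\mathcal R^*(k,m)+2\Delta\}.$$

Polynomial-time routines with an absolute constant $\gamma$ are available (Jain and Vazirani, 2001). For this risk criterion, Theorem 4 thus achieves both kinds of nesting, as asked for by Wang, Zhang and Ma (2025). Its merging step follows the approach of Dasgupta and Long (2005) and Plaxton (2006) for observed points.

## 6. Discussion

Under Conditions 1–3, one response per subject suffices to cluster the population of regression coefficients at many levels, without assuming that any level is true. The procedure estimates the groups and their coefficients. It does not estimate the $\beta_i$ of a sampled subject or determine that subject's membership.

Several restrictions remain. The identity behind (4.3) needs a known Gaussian design, and subject-specific intercepts are not covered. Theorem 3 concerns proxies, so a particular clustering criterion might admit a smaller exponent. A practical procedure with comparable guarantees would also be of interest.

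## Supplementary Materials

Theorem 1 follows from the next result, which is proved in Sections S1 and S2.

**Proposition S1.** *Let $\mathcal C$ be a finite list containing $0$, let $0<\eta\le\varepsilon\le1/2$, and put $\Lambda_{\mathcal C}=\{(L+1)|\mathcal C|/\eta\}^{C/\varepsilon^2}$. Algorithm 2 uses at most $\Lambda_{\mathcal C}\{\kappa^4s^2\log(2p)+|J(\mathcal C)|^2\}$ observations and $(\Lambda_{\mathcal C}\kappa p)^C$ operations. It returns at most $\Lambda_{\mathcal C}$ atoms, each using at most $\Lambda_{\mathcal C}\kappa s$ variables outside $J(\mathcal C)$. With probability at least $1-\eta$, its output can be coupled with $G$ so that, for every $b\in\mathcal B_s$,*
$$\Pr\big[|Q(\widehat\omega,b)-Q(\omega,b)|>\varepsilon\{Q(\omega,b)+Q(\omega,\mathcal C)+r_L^2\}\big]\le\eta .$$

### S1. Estimation Within a Cell

Fix a cell. Since $k\ge N/2$ and $z_l(\omega,c)\le e^{-|u|^2}$,
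$$0\le w\le\min\{1,\,2^Ne^{-N|u|^2/2}\},\qquad w|u|^2\le2,\qquad w|u|^{2j}\le e^{6N}\quad(0\le j\le4N). \tag{S.1}$$
The second bound uses $2xe^{-x/2}<2$ for $x\ge2$. The third uses $2(1+x)^4e^{-x/2}<e^6$ for $x\ge0$.

Let $\zeta$ have independent standard normal real and imaginary parts. Its coordinates satisfy $\mathbb E\zeta_1^a\bar\zeta_1^b=2^aa!\,1\{a=b\}$. Hence homogeneous polynomials of different degrees are orthogonal. Moreover, for a polynomial $f$, a scalar $a$ and a tensor $\Phi$ of order $j$,
$$\mathbb Ef(v+a\zeta)=f(v),\qquad \mathbb E|\langle\Phi,\zeta^{\otimes j}\rangle|^2\le2^jj!\,|\Phi|^2. \tag{S.2}$$

**Lemma S1.** *We have $\mathbb E\,\mathcal E(f)=\int f(u)w\,dG$. If $f(u)=\langle\Phi,u^{\otimes m}\rangle$ with $|\Phi|\le1$ and $m\le8N$, then $\mathbb E\,\mathcal E(f)^2\le e^{32N}$.*

*Proof.* In the expansion of (4.1) into monomials $z_l^{n_1}z_{l+1}^{n_2}$, we have $n_1\ge N/2$. The absolute coefficients sum to at most $3^N(1+3^N)$. Put $v=(c'-c)/r$, $A=n_1+4n_2$ and $\mu=4n_2v/A$. Then
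$$n_1Q(\omega,c)+4n_2Q(\omega,c')=AQ(\omega,c+r\mu)+r^2\frac{4n_1n_2}A|v|^2,$$
and $4n_1n_2|v|^2/A\ge n_1|\mu|^2$. This proves (4.2) with
$$2A_j\ge N,\qquad\sum_j|W_j|e^{N|\mu_j|^2/2}\le2\cdot9^N. \tag{S.3}$$

For a polynomial $\varphi$, we have $\mathbb E\{e^{\mathrm i\langle a,x\rangle}\varphi(x)\}=e^{-|a|^2/2}\mathbb E\varphi(x+\mathrm ia)$. Apply this with $a=\sqrt{2A_j}(u-\mu_j)$, and integrate over the regression error. Given $\omega$, the $j$th term of (4.3) has mean
$$W_j\exp\{-A_jQ(\omega,c+r\mu_j)/r^2\}\ \mathbb Ef\Big(u+\frac{x+\mathrm ix'}{\mathrm i\sqrt{2A_j}}\Big).$$
The last factor is $f(u)$ by (S.2), which proves unbiasedness.

For the second moment, expand $f$ about $\mu_j$. By (S.2), each of the $\binom mi$ terms with $i$ random factors has $L^2$ norm at most $|\mu_j|^{m-i}(2i/N)^{i/2}\le4^i|\mu_j|^{m-i}$. These bounds sum to
$$(4+|\mu_j|)^m\le4^{8N}e^{2N|\mu_j|}\le4^{8N}e^{2N}e^{N|\mu_j|^2/2}.$$
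By (S.3), the $L^2$ norm of $\mathcal E(f)$ is at most $2\cdot9^N4^{8N}e^{2N}\le e^{16N}$. ∎

For $g\in V$, define
$$\ell(\omega,g)=\exp\{\sqrt t\langle g,\bar u\rangle-t|\bar u|^2/2\},\qquad (q(g),\psi(g))=\int(1,\bar u)\,\ell(\omega,g)\,w\,dG .$$
Here $\ell$ is the density of $N(\sqrt t\,\bar u,I)$ relative to $N(0,I)$ on $V$.

**Lemma S2.** *Steps 1–3 can be run with $e^{CN}\{\kappa^4s^2\log(2p)+|J(\mathcal C)|^2\}$ observations so that the following holds with probability at least $1-3e^{-\lambda}$. Neither size limit is exceeded, and*
$$\int\langle u-\bar u,b-c\rangle^2w\,dG\le3e^{-N}|b-c|^2\quad\text{for all }b\in\mathcal B_s, \tag{S.4}$$
$$\mathbb E_g\{|\widehat q(g)-q(g)|+|\widehat\psi(g)-\psi(g)|\}\le e^{-\lambda},\qquad g\sim N(0,I). \tag{S.5}$$

*Proof. Screening.* Use medians of batch means. By Lemma S1, $Ce^{32N}(s/\delta)^2\log(pe^N/\delta)$ observations per round make all estimates in the first $2/\delta+1$ rounds accurate, except with probability $e^{-\lambda}$. The total is at most $e^{CN}\kappa^4s^2\log(2p)$.

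Suppose that adding a set $S$ changes $P$ to $P'$. Since $\sum_j\phi_j\phi_j^\top=\Sigma\preceq I$,
$$\delta<\sum_{j\in S}\int\langle(P'-P)u,\phi_j\rangle^2w\,dG\le\int(|P'u|^2-|Pu|^2)w\,dG.$$
By (S.1), there are fewer than $2/\delta$ additions. At termination, any $s$ of the true screening quantities sum to at most $3\delta$.

Write $b-c=\sum_jv_j\phi_j$. At most $s$ of the $v_j$ with $j\notin J$ are nonzero, and $\sum_jv_j^2\le\kappa|b-c|^2$. Also $u-\bar u$ is orthogonal to $\phi_j$ for $j\in J$. The Cauchy–Schwarz inequality gives (S.4).

*Compression.* By induction, $U_j$ has orthonormal columns and $f_j=U_j^\top\bar u^{\otimes j}$. Lemma S1 therefore applies to every entry estimated in Step 2.

Suppose that the estimate of $M_j$ is accurate. The number of rows of $P_j$ is then at most the number of eigenvalues of $M_j$ above $\delta_0$. Since $M_j\succeq0$ and $\operatorname{tr}M_j\le e^{6N}$, this is at most $e^{26N}$. By Chebyshev's inequality, sample means of $e^{CN}\max(1,\dim V)^2$ observations make all estimates accurate, except with probability $e^{-\lambda}$. Here $\dim V\le|J(\mathcal C)|+2\kappa se^N$.

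Let $T_j=\int\bar u^{\otimes j}w\,dG$. We have the telescoping identity
$$\bar u^{\otimes j}-U_jf_j=\sum_{i=1}^jh_i\otimes\bar u^{\otimes(j-i)},\qquad h_i=(U_{i-1}\otimes I)(I-P_i^\top P_i)\tilde f_i .$$
The choice of $P_i$ gives $\int h_ih_i^\top w\,dG\preceq3\delta_0I$. Consequently, $|\int h_i\varphi\,w\,dG|^2\le3\delta_0\int\varphi^2w\,dG$ for every scalar function $\varphi$. Sum this over the coordinates $\varphi$ of $\bar u^{\otimes(j-i)}$ and use (S.1) to obtain
$$|\widehat T_j-T_j|\le\delta_0+4N(3\delta_0e^{6N})^{1/2}\le e^{-4N}. \tag{S.6}$$

*Smoothing.* Let $F(\zeta)=\int(1,\bar u)e^{\sqrt t\langle\zeta,\bar u\rangle}w\,dG$, so that $(q,\psi)(g)=\mathbb E_{g''}F(g+\mathrm ig'')$. Write $\|\cdot\|$ for the $L^2$ norm over $\zeta$.

By (S.2), the exponential has norm at most $e^{t|u|^2}$. Its terms of degree at least $4N$ have total squared norm at most
$$\sum_{j\ge4N}(2t|u|^2)^j/j!\le2^{-4N}e^{4t|u|^2}.$$
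Since $w\le2^Ne^{-4t|u|^2}$, Minkowski's inequality gives $\|F\|\le2^{N+1}$ and bounds the truncation error by $2^{1-N}$. By (S.2) and (S.6), replacing $T_j$ with $\widehat T_j$ adds at most $\sqrt2e^{t-4N}$. Hence $\|\widehat F-F\|\le2^{2-N}$.

Averaging over $16^N$ draws adds a root mean square error of at most $4^{-N}\|\widehat F\|\le2^{2-N}$. Since $N\ge256\lambda$, Markov's inequality gives (S.5), except with probability $e^{-\lambda}$. ∎

### S2. Proof of Proposition S1

The resource bounds follow from Lemma S2, the size limits, and $e^{CN}\le\Lambda_{\mathcal C}$. Put
$$\eta_*=|\mathcal A|^2\tau^{-2}e^{-\lambda/2}.$$
We have $|\mathcal A|\le(L+1)|\mathcal C|^2N$ and $\tau^{-1}\le136/\eta$. A large enough constant in the definition of $\lambda$ therefore makes $\eta_*$ any desired constant fraction of $\eta$. It suffices to bound all exceptional probabilities by $C\eta_*$. Condition on the results of Steps 1–3, and assume the conclusions of Lemma S2 in every cell.

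**Step 1: The hypothetical experiment.** Given $\omega$, draw $\theta_{L+1}\sim N(\beta,r_L^2I/t)$. For $l=L,\dots,0$, obtain $\theta_l$ from $\theta_{l+1}$ by adding independent $N(0,3r_l^2I/t)$ noise. Then $\theta_l\sim N(\beta,4r_l^2I/t)$.

Let $c_l$ be the point of $\mathcal C$ nearest to $\theta_l$. Draw conditionally independent counts $k_l\sim\operatorname{Bin}\{N,z_l(\omega,c_l)\}$, and set
$$E_l=\{k_l\ge N/2>k_{l+1}\},\qquad 0\le l\le L.$$
Let $c^*$ be the point of $\mathcal C$ nearest to $\beta$. Gaussian and Hoeffding bounds show that, except with probability $3|\mathcal A|e^{-\lambda}$, for all $l\le L$ and $c\in\mathcal C$,
$$\langle\theta_l-\beta,c-c^*\rangle\le r_l|c-c^*|/40,\qquad|k_l/N-z_l(\omega,c_l)|\le\tau. \tag{S.7}$$
On this event, $|\theta_l-c_l|\le|\theta_l-c^*|$ implies
$$Q(\omega,c_l)-Q(\omega,c^*)\le r_l|c_l-c^*|/20\le r_l\{D(\omega,c_l)+D(\omega,c^*)\}/20 .$$
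Thus $D(\omega,c_l)\le D(\omega,\mathcal C)+r_l/20$. Since $e^{-0.75^2}-\tau>1/2>e^{-1}+\tau$, for $l\le L$,
$$D(\omega,\mathcal C)\le0.7r_l\ \Rightarrow\ k_l\ge N/2,\qquad D(\omega,\mathcal C)\ge r_l\ \Rightarrow\ k_l<N/2 .$$
It follows that $k_{l+1}\ge N/2$ implies $k_l\ge N/2$. Also $k_0\ge N/2$, because $D(\omega,\mathcal C)\le R=r_0/2$, while $k_{L+1}=0$. Hence, on (S.7), exactly one $E_l$ occurs, and its index satisfies
$$r_l\le\max\{3D(\omega,\mathcal C),r_L\}. \tag{S.8}$$

For a cell $\alpha$, let $1_\alpha(\xi)$ indicate that the pair $\xi$ is kept, and define
$$d\nu_\alpha=1\{|k/N-z_l(\omega,c)|\le\tau\}\,w\,dG,\qquad d\bar\nu_\alpha=\mathbb E_\xi\{1_\alpha(\xi)\ell(\omega,g)\}\,d\nu_\alpha .$$
Because $\mathcal C\subset V$, nearest centers depend only on projections onto $V$. Moreover, $\sqrt tP(\theta_{l+1}-c)/r\sim N(\sqrt t\,\bar u,I)$. Thus $d\bar\nu_\alpha/dG$ is the conditional probability, given $\omega$, that $E_l$ occurs with $(c_l,c_{l+1},k_l)=(c,c',k)$ and $|k/N-z_l(\omega,c)|\le\tau$.

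At most $L+1\le|\mathcal A|$ of the events $E_l$ can occur when (S.7) fails. Therefore $\sum_\alpha\bar\nu_\alpha$ is within $3\eta_*$ of $G$ in $L^1$. The total mass under the $\bar\nu_\alpha$ of pairs $(\omega,\alpha)$ violating (S.8) is also at most $3\eta_*$.

**Step 2: Posterior means.** Under $\nu_\alpha$, we have $|\log(N/k)-Q(\omega,c)/r^2|\le3\tau$. Hence
$$0\le d_k-Q(\omega,c)/r^2\le6\tau,\qquad|u|^2\le d_k<1. \tag{S.9}$$
Define $q^\circ,\psi^\circ$ like $q,\psi$, with $\nu_\alpha$ in place of $w\,dG$. On the excluded set, $w\le e^{-2N\tau^2}$ by Hoeffding's inequality, and $w|u|\le\sqrt{2w}$ by (S.1). Thus (S.5) holds for $q^\circ,\psi^\circ$ with bound $2e^{-\lambda}$.

If $\nu_\alpha=0$, set $u^\circ=0$; the two bounds below are then trivial. Otherwise set $u^\circ=\psi^\circ/q^\circ$, so that $|u^\circ|^2\le d_k$. First,
$$q^\circ|\widehat u-u^\circ|\le4\{|\widehat q-q^\circ|+|\widehat\psi-\psi^\circ|\}. \tag{S.10}$$
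If $\widehat q\le q^\circ/2$, this follows from $|\widehat u-u^\circ|\le2$. Otherwise it follows from $|\widehat u-u^\circ|\le|\widehat\psi-\widehat qu^\circ|/\widehat q$.

Second, draw $\omega$ from the normalization of $\nu_\alpha$, and let $g=\sqrt t\,\bar u+Z$ with $Z$ independent and standard normal. Then $u^\circ(g)=\mathbb E(\bar u\mid g)$, and $\sqrt t(\bar u-u^\circ)=\mathbb E(Z\mid g)-Z$. Conditional expectation contracts $L^{2\lambda}$ norms, and $\nu_\alpha$ has mass at most one. Hence, for every unit vector $v$,
$$\mathbb E_{g\sim N(0,I)}\int\langle\bar u-u^\circ(g),v\rangle^{2\lambda}\ell(\omega,g)\,d\nu_\alpha\le(8\lambda/t)^\lambda=(\tau^2/4)^\lambda. \tag{S.11}$$

**Step 3: Finite sampling.** Let $\xi_1,\dots,\xi_M$ be the pairs drawn in cell $\alpha$. Define a measure on types and atom indices by
$$\Gamma(d\omega,\alpha,a)=M^{-1}1_\alpha(\xi_a)\,\ell(\omega,g_a)\,\nu_\alpha(d\omega).$$
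Within each cell, consider
$$X_1=\Big\|\sum_a\Gamma(\cdot,\alpha,a)-\bar\nu_\alpha\Big\|_{L^1},\qquad X_2=\frac1M\sum_a\{|\widehat q-q^\circ|+|\widehat\psi-\psi^\circ|\}(g_a),$$
$$X_3=\tau^{-2\lambda}|H-\mathbb EH|,\qquad\text{where }H=\sum_a\int\{\bar u-u^\circ(g_a)\}^{\otimes2\lambda}\,\Gamma(d\omega,\alpha,a).$$
By (S.9), $\mathbb E_g\ell^2\le e^t$ under $\nu_\alpha$, and so $\mathbb E_g(q^\circ)^2\le e^t$. The tensor $H$ is an average of independent tensors of norm at most $4^\lambda q^\circ(g_a)$. Variance bounds and Step 2 give
$$\mathbb EX_1\le(e^t/M)^{1/2}\le e^{-\lambda},\qquad\mathbb EX_2\le2e^{-\lambda},\qquad\mathbb EX_3\le(4/\tau^2)^\lambda(e^t/M)^{1/2}\le e^{-\lambda}.$$
Except with probability $4\eta_*$, therefore, $X_1+X_2+X_3\le e^{-\lambda/2}$ in every cell. Assume this event, which does not depend on $b$.

By Step 1 and the bound on $X_1$, the first marginal of $\Gamma$ is within $C\eta_*$ of $G$. By the bound on $X_2$, its second marginal is within $C\eta_*$ of the output weights, before and hence after normalization.

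Scale $\Gamma$ down wherever its first marginal exceeds $G$, and then wherever its second exceeds the normalized weights. This removes mass at most $C\eta_*$. Add the product of the two remaining marginal deficits, divided by their common mass if it is positive. The result is a coupling of $G$ and $\widehat G$. Under it, every event has probability at most its $\Gamma$-mass plus $C\eta_*$.

**Step 4: Accuracy.** Fix $b\in\mathcal B_s$. Within a cell, Markov's inequality gives the following bounds.

| Event | Bound on its $\Gamma$-mass | Source |
|---|---|---|
| $\lvert\langle u-\bar u,b-c\rangle\rvert>\tau\lvert b-c\rvert$ | $3e^{-N}\tau^{-2}+X_1$ | (S.4) |
| $\lvert\langle\bar u-u^\circ,b-c\rangle\rvert>\tau\lvert b-c\rvert$ | $4^{-\lambda}+X_3$ | (S.11) |
| $\lvert u^\circ-\widehat u\rvert>\tau$ | $4X_2/\tau$ | (S.10) |

Summed over cells, these events and the failure of (S.8) have mass at most $C\eta_*$. Outside them, $|\langle\widehat u-u,b-c\rangle|\le3\tau|b-c|$. By construction,
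$$Q(\widehat\omega,b)-Q(\omega,b)=r^2d_k-Q(\omega,c)-2r\langle\widehat u-u,b-c\rangle .$$
By (S.9), $|b-c|\le D(\omega,b)+r$. Using (S.9) and then (S.8), we obtain
$$|Q(\widehat\omega,b)-Q(\omega,b)|\le15\tau r^2+3\tau Q(\omega,b)\le135\tau\{Q(\omega,b)+Q(\omega,\mathcal C)+r_L^2\}.$$
Since $135\tau\le\varepsilon$, the proposition follows. ∎

### S3. Proof of Theorem 1

The vectors added in round $l$ have disjoint balls of radius $4r_l$, each of mass at least $\eta/8$. Thus $|\mathcal C|\le1+8L/\eta$ throughout. Proposition S1 then gives $|J(\mathcal C)|\le\Lambda\kappa s$, and the resource bounds follow after enlarging $C$. With probability at least $1-\eta$, all $L+1$ calls satisfy the proposition. Assume that they do.

Call $b\in\mathcal B_s$ *$l$-heavy* if $G\{D(\omega,b)\le r_l\}\ge\eta/4$. We claim that after round $l$, every $l$-heavy vector is within $10r_l$ of $\mathcal C$. For $l=0$, this follows from $|b|\le R+r_0$.

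Let $b$ be $l$-heavy with $l\ge1$. It is also $(l-1)$-heavy. At the start of round $l$, therefore, $D(\omega,b)\le r_l$ implies $D(\omega,\mathcal C)\le21r_l$. For these subjects, outside an event of probability $\eta_1$,
$$Q(\widehat\omega,b)\le(1+443\varepsilon_1)r_l^2\le4r_l^2 .$$
Hence $\widehat G\{|\widehat\beta-b|\le2r_l\}\ge\eta/8$. Any atom in this ball is dense, and so lies within $8r_l$ of an added vector. This proves the claim.

Now take the final list and any $b\in\mathcal B_s$. There are three cases.

- If $b$ is $L$-heavy, then $D(\omega,\mathcal C)\le D(\omega,b)+10r_L$.
- If $b$ is $l$-heavy but not $(l+1)$-heavy for some $l<L$, then $D(\omega,b)>r_l/2$ except with probability $\eta/4$. On that event, $D(\omega,\mathcal C)\le21D(\omega,b)$.
- If $b$ is not $0$-heavy, then $D(\omega,\mathcal C)\le R<D(\omega,b)$ except with probability $\eta/4$.

In each case, $Q(\omega,\mathcal C)\le441\{Q(\omega,b)+r_L^2\}$ except with probability $\eta/4$. The last call therefore satisfies (2.1) with $\eta/2$ in place of $\eta$. Taking $b=0$ shows that the atoms moved at the end have mass at most $\eta/2$. Thus (2.1) holds for the output. ∎

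### S4. Proof of Theorem 2

Use the coupling in (2.1). For any $K$ vectors, except with probability $K\eta$, all of them satisfy
$$(1-\varepsilon)Q(\omega,b)-\rho^2\le Q(\widehat\omega,b)\le(1+\varepsilon)Q(\omega,b)+\rho^2 .$$
Both losses always lie between $0$ and $(2+\sqrt3)^2R^2<14R^2$. Taking minima and then expectations proves part 1.

For part 2, generate the label from $\omega$ using $a$, and let $\widehat a$ be its conditional distribution given $\widehat\omega$. Conversely, generate it from $\widehat\omega$ and condition on $\omega$. In either case, paired subjects have the same label. Apply the display to the $K$ vectors at each level and take expectations. ∎

### S5. Proof of Theorem 3

We use moment matching on a separated set, in the spirit of Regev and Vijayaraghavan (2017). Work in the first $d$ coordinates, with $\sigma=1$.

By a volume comparison, the ball of radius $1/2$ contains $4^d$ points at mutual distances at least $1/8$. Polynomials of degree at most $d$ form a space of dimension $\binom{2d}d<4^d$. Some nonzero signed measure on these points therefore annihilates all of them. Its normalized positive and negative parts, $G_0$ and $G_1$, have equal moments up to degree $d$ and supports at distance at least $1/8$.

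Let $L_0,L_1$ be the resulting densities of $(y,x)$ relative to independent standard normals. Conditional on $\beta$, this density is $\exp\{yx^\top\beta-(x^\top\beta)^2/2\}$. The product of two such densities has mean $\exp(x^\top\beta\,x^\top\beta')$ over $y$. Hence
$$\mathbb E(L_0-L_1)^2=\sum_{j>d}\frac1{j!}\mathbb E_x\Big\{\int(x^\top\beta)^jd(G_0-G_1)\Big\}^2\le4\sum_{j>d}\frac{(2j-1)!!}{4^jj!}\le4\cdot2^{-d}.$$
The laws of $n$ observations are thus within $n2^{-d/2}$ in total variation. It remains to show that $G_0$ and $G_1$ have no common proxy, since the assumed estimator then forces $n2^{-d/2}\ge1/3$.

Suppose that they have one, and glue the two couplings along it. For a unit vector $b\in\mathbb R^d$, we have $Q(\omega,\pm b)\le13/4$ and $Q(\omega,-b)-Q(\omega,b)=4\langle\beta,b\rangle$. Four applications of (2.1) give
$$\Pr\{|\langle\beta_0-\beta_1,b\rangle|>4.5\varepsilon\}\le4\eta .$$
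Average over $b=Z/|Z|$, with $Z$ standard normal in $\mathbb R^d$. Since $|\beta_0-\beta_1|\ge1/8$, we get $\Pr(|Z_1|>36\varepsilon|Z|)\le4\eta$.

This last event occurs whenever $|Z_1|>72\varepsilon\sqrt d$ and $\sum_{j\ge2}Z_j^2\le2d$. These two events are independent, and the second has probability at least $1/2$. Using $\Pr(|Z_1|>x)\ge(2/7)e^{-x^2}$, we conclude that
$$4\eta\ge e^{-5184\varepsilon^2d}/7\ge\sqrt\eta/7 .$$
This contradicts $\eta\le10^{-3}$. ∎

### S6. Proof of Theorem 4

We use the original coordinates, with distances measured in $\|\cdot\|_\Sigma$. Let $S_m$ contain the $m$ variables with the largest values of $\mathbb E\widehat\beta_j^2$. Let $\Pi_m$ be the $\Sigma$-orthogonal projection onto vectors supported on $S_m$. Let $B_k$ be the output of the $k$-means routine on the law of $\widehat\beta$, with any longer centers shrunk to norm $2R$.

Take a competitor $B^*$ with at most $k$ vectors of norm at most $2R$, supported on a set $S$ with $|S|\le m$. By Condition 2,
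$$\mathbb E\|\widehat\beta-\Pi_m\widehat\beta\|_\Sigma^2\le\sum_{j\notin S_m}\mathbb E\widehat\beta_j^2\le\sum_{j\notin S}\mathbb E\widehat\beta_j^2\le\kappa\,\mathbb E\min_{b\in B^*}\|\widehat\beta-b\|_\Sigma^2 .$$
Orthogonality gives $\mathcal R(\widehat G,\Pi_mB_k)\le(\gamma+\kappa)\mathcal R(\widehat G,B^*)$. By Theorem 2 with $\varepsilon\le1/2$,
$$\mathcal R(G,\Pi_mB_k)\le2\{\mathcal R(\widehat G,\Pi_mB_k)+2\Delta\}\le\Xi_{km}:=3(\gamma+\kappa)\{\mathcal R^*(k,m)+2\Delta\}. \tag{S.12}$$

Let $e_k^2$ be the middle expression of (S.12) at $m=s$, which is computable. Set $k_1=1$. Let $k_{i+1}$ be the smallest $k\in(k_i,K]$ with $e_k\le e_{k_i}/4$, and stop at $k_I$ when there is none.

Let $Y_I(\beta)$ be the point of $\Pi_sB_{k_I}$ nearest to $\beta$. For $i<I$, let $Y_i$ be the point of $\Pi_sB_{k_i}$ nearest to $Y_{i+1}$. The triangle inequality gives
$$D(\omega,Y_i)\le2D(\omega,Y_{i+1})+D(\omega,\Pi_sB_{k_i}).$$
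By (S.12) and backward induction, $\{\mathbb EQ(\omega,Y_i)\}^{1/2}\le2e_{k_i}$.

For a given $k$, take the largest $i$ with $k_i\le k$, so that $e_{k_i}\le4e_k$. Let $\mathcal P_k$ be the partition into level sets of $Y_i$, and put $b_{km}=\Pi_mY_i$. The partitions are nested, because $Y_i$ is a function of $Y_{i+1}$. Finally,
$$\mathbb EQ(\omega,\Pi_mY_i)=\mathbb EQ(\omega,\Pi_m\beta)+\mathbb E\|\Pi_m(\beta-Y_i)\|_\Sigma^2\le\mathcal R(G,\Pi_mB_k)+64e_k^2\le65\,\Xi_{km},$$
where the last step uses $e_k^2\le\Xi_{ks}\le\Xi_{km}$. ∎
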